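# A DIRECT PROOF OF ROCKAFELLAR'S THEOREM ON SUBGRADIENT EULER-LAGRANGE AND HAMILTONIAN CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Lagrangian that is convex in the velocity and depends epi-continuously on the state, Rockafellar proved that the partially convexified Euler-Lagrange and Hamiltonian conditions are equivalent, provided that the horizon subgradients of the Lagrangian or of the Hamiltonian satisfy a qualification. A short proof is given here under the same hypotheses. One penalized minimization relates the proximal subgradients of the two functions, and the qualification serves only to justify a passage to the limit. No regularized functions, epi-convergence theory, minimax theorem or subgradient calculus are needed.

**Key words.** Euler-Lagrange inclusion, Hamiltonian inclusion, dualization, proximal subgradients, nonsmooth analysis.

**AMS subject classifications.** 49J52, 49K05, 49N15

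## 1. Introduction.

When a smooth Lagrangian $L(t,x,v)$ has a smooth Legendre transform $H(t,x,p)$, the Euler-Lagrange equation and Hamilton's equations say the same thing, because $\nabla_xH=-\nabla_xL$ at points linked by $p=\nabla_vL$. In optimal control, $L$ is often nonsmooth and may take the value $\infty$. The Hamiltonian is then defined by

$$H(t,x,p)=\sup_{v\in\mathbb R^n}\{\langle p,v\rangle-L(t,x,v)\},\tag{1.1}$$

and one asks what survives of this identity when subgradients replace gradients.

Let $f$ be an extended-real-valued function that is finite at $\bar y$. A vector $z$ is a *proximal subgradient* of $f$ at $\bar y$, written $z\in\partial^Pf(\bar y)$, if for some $\rho>0$

$$f(y)\ge f(\bar y)+\langle z,y-\bar y\rangle-\tfrac12\rho|y-\bar y|^2\quad\text{for all $y$ near $\bar y$.}$$

In particular, if $Q$ is a quadratic polynomial and $f+Q$ has a local minimum at $\bar y$, then $-\nabla Q(\bar y)\in\partial^Pf(\bar y)$. Now consider sequences $z^\nu\in\partial^Pf(y^\nu)$ with $y^\nu\to\bar y$ and $f(y^\nu)\to f(\bar y)$. Their limits form the *subgradient set* $\partial f(\bar y)$. The limits of $\lambda^\nu z^\nu$ with $\lambda^\nu\searrow0$ form the *horizon subgradient set* $\partial^\infty f(\bar y)$. As usual, all three sets are empty where $f$ is not finite.

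Subgradient forms of the classical equations go back to Rockafellar [1] for convex problems and to Clarke [2] for nonconvex ones. The work of Loewen and Rockafellar [3], Mordukhovich [4], and Ioffe and Rockafellar [5] led to the refined Euler-Lagrange condition

$$\dot p(t)\in\operatorname{con}\{w\mid (w,p(t))\in\partial L(t,x(t),\dot x(t))\}\quad\text{a.e. }t.\tag{1.2}$$

Here $x(\cdot)$ and $p(\cdot)$ are absolutely continuous arcs, "con" denotes convex hull, and subgradients are taken with $t$ fixed. In [6] Rockafellar introduced the Hamiltonian counterpart

$$\dot p(t)\in\operatorname{con}\{w\mid (-w,\dot x(t))\in\partial H(t,x(t),p(t))\}\quad\text{a.e. }t,\tag{1.3}$$

and proved the theorem below. In his terminology, $L$ has the *epi-continuity property along* $x(\cdot)$ if for almost every $t$ the point $x(t)$ has an open neighborhood $O(t)$ with these two properties:

(a) $L(t,\cdot,\cdot)$ is lower semicontinuous (lsc) on $O(t)\times\mathbb R^n$;

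(b) if $x^\nu\to x\in O(t)$ and $L(t,x,v)<\infty$, then $L(t,x^\nu,v^\nu)\to L(t,x,v)$ for some sequence $v^\nu\to v$.

**Theorem 1.1** (Rockafellar [6]). *Let $L(t,x,v)$ have values in $(-\infty,\infty]$, be convex in $v$, and have the epi-continuity property along $x(\cdot)$. Define $H$ by (1.1). Assume for almost every $t$ that at least one of the following holds:*

$$(w,0)\in\partial^\infty L(t,x(t),\dot x(t))\ \Longrightarrow\ w=0,\tag{1.4}$$

$$(w,0)\in\partial^\infty H(t,x(t),p(t))\ \Longrightarrow\ w=0.\tag{1.5}$$

*Then (1.2) and (1.3) are equivalent, and each implies*

$$p(t)\in\partial_vL(t,x(t),\dot x(t)),\qquad \dot x(t)\in\partial_pH(t,x(t),p(t))\quad\text{a.e. }t.\tag{1.6}$$

*Lipschitz continuity of $L(t,\cdot,\cdot)$ around $(x(t),\dot x(t))$ suffices for (1.4), and that of $H(t,\cdot,\cdot)$ around $(x(t),p(t))$ suffices for (1.5).*

The proof in [6] passes through the Moreau regularizations of $L$ and $H$. These are shown to be Lipschitz continuous, so that Clarke's rule for the generalized gradient of $-f$ can supply the change of sign. That route calls on the convergence theorems of Wijsman, Attouch and McLinden-Bergstrom, Fenchel's duality theorem, subgradient estimates for marginal functions, and the horizon criterion for Lipschitz continuity.

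Ioffe [7] later obtained the implication from (1.2) to (1.3) under weaker assumptions. The closest precedent for this note is the simplified treatment of dualization by Bessis, Ledyaev and Vinter [8]; see also [9, Chap. 7]. As I recall it, that treatment combines proximal analysis with regularization, a minimax theorem and a mean value inequality. My account of [7]–[9] is from memory. I claim no priority for the plan of dualizing proximal subgradients approximately and then taking limits, and I do not treat the one-sided results under weaker hypotheses.

The contribution here is an argument that works directly on $L$ and $H$ and uses none of the tools just listed. It needs only compactness and textbook facts about convex hulls, separation and conjugate functions. Section 2 draws two consequences from (a) and (b), each symmetric in $L$ and $H$. In Section 3 one minimization over a compact set then produces the change of sign, in both directions at once. That step (Lemma 3.1) requires convexity in $v$ and epi-continuity, but neither (1.4) nor (1.5), so no Lipschitz property ever has to be established.

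## 2. Conjugacy and epi-continuity.

We fix $t$ and drop it from the notation. Until the final proof of Theorem 1.1, the following *standing assumptions* are in force. The set $O\subset\mathbb R^m$ is open, the function $L:O\times\mathbb R^n\to(-\infty,\infty]$ satisfies (a) and (b) on $O$, and each $L(x,\cdot)$ is convex and not identically $\infty$. We write $H(x,\cdot)$ for the conjugate of $L(x,\cdot)$ and put $Z=O\times\mathbb R^n\times\mathbb R^n$. Then $H>-\infty$ and

$$L(x,v)+H(x,p)\ge\langle p,v\rangle\quad\text{for all }(x,v,p)\in Z.\tag{2.1}$$

Let $M$ be the subset of $Z$ where equality holds. Since $L(x,\cdot)$ is proper, lsc and convex, we have by [10, Thm. 23.5]

$$(x,v,p)\in M\iff p\in\partial_vL(x,v)\iff v\in\partial_pH(x,p),\tag{2.2}$$

with subgradients in the sense of convex analysis.

A proximal subgradient $z$ of a convex function $f$ at $\bar y$ is a subgradient in that sense. Indeed, for any $y$ and all small $\tau>0$,

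$$f(y)-f(\bar y)\ge\frac{f(\bar y+\tau(y-\bar y))-f(\bar y)}{\tau}\ge\langle z,y-\bar y\rangle-\tfrac12\rho\tau|y-\bar y|^2,$$

and we can let $\tau\searrow0$. Applying this with $x$ held fixed, we get

$$(w,p)\in\partial^PL(x,v)\ \text{ or }\ (w,v)\in\partial^PH(x,p)\quad\Longrightarrow\quad(x,v,p)\in M.\tag{2.3}$$

The next two facts are essentially contained in [6, Props. 2.1, 2.3, 2.4], where they come from the theory of epi-convergence. We prove them from the definitions.

**Proposition 2.1.** *The function $H$ is lsc on $O\times\mathbb R^n$. The set $M$ is closed in $Z$, and $L(x,v)$ and $H(x,p)$ are finite and continuous as functions of $(x,v,p)\in M$.*

*Proof.* Let $(x^\nu,p^\nu)\to(x,p)$ in $O\times\mathbb R^n$. Given $v$ with $L(x,v)<\infty$, take $v^\nu$ from (b). Then

$$\liminf H(x^\nu,p^\nu)\ge\lim\,[\langle p^\nu,v^\nu\rangle-L(x^\nu,v^\nu)]=\langle p,v\rangle-L(x,v).$$

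Taking the supremum over $v$ shows that $H$ is lsc.

Next, if $(x^\nu,v^\nu,p^\nu)\in M$ converges to $(x,v,p)\in Z$, then

$$\limsup L(x^\nu,v^\nu)=\langle p,v\rangle-\liminf H(x^\nu,p^\nu)\le\langle p,v\rangle-H(x,p)\le L(x,v)\le\liminf L(x^\nu,v^\nu).$$

So equality holds throughout, and the common value is finite because neither $L$ nor $H$ takes the value $-\infty$. This gives the remaining assertions. □

**Proposition 2.2.** *Let $(\bar x,\bar v,\bar p)\in M$, $\rho>0$ and $x^\nu\to\bar x$. For large $\nu$ there are points $(x^\nu,v^\nu,p^\nu)\in M$ such that*

$$p^\nu-\bar p=-\rho(v^\nu-\bar v)\to0.$$

*Proof.* Put $f(x,v)=L(x,v)-\langle\bar p,v\rangle+\frac12\rho|v-\bar v|^2$, and let $v^\nu$ minimize $f(x^\nu,\cdot)$ on the ball $|v-\bar v|\le1$. By (b), $\limsup f(x^\nu,v^\nu)\le f(\bar x,\bar v)$. By (a), every cluster point $v$ of $\{v^\nu\}$ therefore has $f(\bar x,v)\le f(\bar x,\bar v)$. On the other hand, $\bar p\in\partial_vL(\bar x,\bar v)$ gives $f(\bar x,v)\ge f(\bar x,\bar v)+\frac12\rho|v-\bar v|^2$. Hence $v^\nu\to\bar v$.

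For large $\nu$ the minimum is thus finite and attained in the interior of the ball. Then $p^\nu=\bar p-\rho(v^\nu-\bar v)$ is a proximal subgradient of the convex function $L(x^\nu,\cdot)$ at $v^\nu$, so $(x^\nu,v^\nu,p^\nu)\in M$. □

Because $\rho$ can be replaced by $1/\rho$, Proposition 2.2 is symmetric in $v$ and $p$. From now on we use only (2.1)–(2.3), the lower semicontinuity of $L$, and the two propositions. Together these are unchanged when $(L,v)$ and $(H,p)$ trade places.

## 3. The dualization argument.

For $N\subset Z$, define

$$\begin{aligned}
W_L(N)&=\{w\mid (w,p)\in\partial^PL(x,v)\text{ for some }(x,v,p)\in N\},\\
W_H(N)&=\{w\mid (w,v)\in\partial^PH(x,p)\text{ for some }(x,v,p)\in N\}.
\end{aligned}$$

The proof of the next lemma merges two known devices into one minimization. The conjugate quadratic terms in $v$ and $p$ come from [6, Lemma 3.2]. Penalizing the distance to a segment is familiar from proofs of nonsmooth mean value inequalities; see [11] for that subject.

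**Lemma 3.1.** *Under the standing assumptions, every open set $N\subset Z$ satisfies*

$$\operatorname{cl}\operatorname{con}W_L(N)=-\operatorname{cl}\operatorname{con}W_H(N).$$

*Proof.* Let $(\bar w,\bar p)\in\partial^PL(\bar x,\bar v)$ with $(\bar x,\bar v,\bar p)\in N$. This triple lies in $M$ by (2.3). By symmetry it is enough to show that $-\bar w\in\operatorname{cl}\operatorname{con}W_H(N)$. Replace $L$ and $H$ by

$$\begin{aligned}
&L(\bar x+x,\bar v+v)-L(\bar x,\bar v)-\langle\bar w,x\rangle-\langle\bar p,v\rangle,\\
&H(\bar x+x,\bar p+p)-H(\bar x,\bar p)+\langle\bar w,x\rangle-\langle p,\bar v\rangle,
\end{aligned}$$

translating $O$ and $N$ accordingly. This translates $M$, adds $\bar w$ to $W_H(N)$, and preserves the properties listed at the end of Section 2. We may therefore assume that $\bar x,\bar v,\bar p,\bar w$ and $L(0,0)$ all vanish, and that for some $\rho>0$

$$L(x,v)\ge-\tfrac12\rho(|x|^2+|v|^2)\quad\text{near }(0,0).\tag{3.1}$$

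If $0\notin\operatorname{cl}\operatorname{con}W_H(N)$, separation gives a vector $d$ with $\langle w,d\rangle>1$ for all $w\in W_H(N)$. So it suffices to fix an arbitrary $d\in\mathbb R^m$ and find $w\in W_H(N)$ with $\langle w,d\rangle\le1$.

Let $K\subset O\times\mathbb R^n$ be a closed ball of positive radius centered at the origin, and put

$$G(x,p)=H(x,p)+\frac{|p|^2}{2\rho}.$$

The function $G$ is lsc, hence bounded below on $K$. From (2.1) with $x=0$ and $v=0$ we have

$$G(0,p)\ge\frac{|p|^2}{2\rho}.\tag{3.2}$$

Take $r^\nu\searrow0$. Proposition 2.2 provides points $(r^\nu d,u^\nu,q^\nu)\in M$ with $q^\nu=-\rho u^\nu\to0$. For large $\nu$ we have $(r^\nu d,q^\nu)\in K$ and, by the definition of $M$ and (3.1),

$$G(r^\nu d,q^\nu)=-L(r^\nu d,u^\nu)-\tfrac12\rho|u^\nu|^2\le\tfrac12\rho|r^\nu d|^2\le\tfrac12r^\nu.\tag{3.3}$$

By (3.2), $|x|$ is bounded away from $0$ on the compact subset of $K$ where $G\le-\frac12r^\nu$. We can thus choose $k^\nu\ge\nu$ so large that

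$$G(x,p)+\tfrac12k^\nu|x|^2>-\tfrac12r^\nu\quad\text{on }K.\tag{3.4}$$

Now let $(x^\nu,p^\nu,s^\nu)$ minimize

$$G(x,p)+\tfrac12k^\nu|x-sd|^2-s\quad\text{over }(x,p)\in K,\ \ 0\le s\le r^\nu.\tag{3.5}$$

Testing with $(r^\nu d,q^\nu,r^\nu)$ and using (3.3), we see that the minimum is at most $-\frac12r^\nu$. Hence $s^\nu>0$ by (3.4). The derivative of (3.5) in $s$ is therefore nonpositive at the minimizer, which says that

$$\langle w^\nu,d\rangle\le1\quad\text{for }w^\nu=k^\nu(s^\nu d-x^\nu).$$

It remains to check that $w^\nu\in W_H(N)$ for large $\nu$. The bound on the minimum gives

$$G(x^\nu,p^\nu)+\tfrac12k^\nu|x^\nu-s^\nu d|^2\le\tfrac12r^\nu.$$

Since $G$ is bounded below on $K$, while $k^\nu\to\infty$ and $s^\nu\to0$, it follows that $x^\nu\to0$. Every cluster point $p$ of $\{p^\nu\}$ then has $G(0,p)\le0$, so $p^\nu\to0$ by (3.2). For large $\nu$, therefore, $(x^\nu,p^\nu)$ is interior to $K$ and $(x^\nu,-p^\nu/\rho,p^\nu)\in N$. With $s=s^\nu$ fixed, the function in (3.5) is $H$ plus a quadratic, and it has a finite local minimum at $(x^\nu,p^\nu)$. Thus $(w^\nu,-p^\nu/\rho)\in\partial^PH(x^\nu,p^\nu)$, and $w^\nu\in W_H(N)$. □

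We now shrink $N$ to a point. This is the only step in which horizon subgradients play a part.

**Theorem 3.2.** *Under the standing assumptions, let $(\bar x,\bar v,\bar p)\in Z$ and*

$$S_L=\{w\mid(w,\bar p)\in\partial L(\bar x,\bar v)\},\qquad S_H=\{w\mid(w,\bar v)\in\partial H(\bar x,\bar p)\}.$$

*Both sets are empty unless $(\bar x,\bar v,\bar p)\in M$. If at least one of $\partial^\infty L(\bar x,\bar v)$ and $\partial^\infty H(\bar x,\bar p)$ contains no vector $(w,0)$ with $w\ne0$, then $S_L$ and $S_H$ are compact and*

$$\operatorname{con}S_L=-\operatorname{con}S_H.$$

*Proof.* Let $N^\nu$ consist of the points of $Z$ at distance less than $1/\nu$ from $(\bar x,\bar v,\bar p)$. Put $C_L^\nu=\operatorname{cl}W_L(N^\nu)$ and $C_H^\nu=\operatorname{cl}W_H(N^\nu)$.

Suppose that $(w^\nu,p^\nu)\in\partial^PL(x^\nu,v^\nu)$ and $(x^\nu,v^\nu,p^\nu)\to(\bar x,\bar v,\bar p)$. By (2.3) and Proposition 2.1, the limit lies in $M$ and $L(x^\nu,v^\nu)$ tends to the finite value $L(\bar x,\bar v)$. For such sequences, the convergence of function values required in the definitions of $\partial L$ and $\partial^\infty L$ is therefore automatic. The same applies to $H$. This proves the first assertion and shows that

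$$S_L=\bigcap_\nu C_L^\nu,\qquad S_H=\bigcap_\nu C_H^\nu.\tag{3.6}$$

By symmetry, assume that the hypothesis holds for $\partial^\infty L(\bar x,\bar v)$. If every $C_L^\nu$ were unbounded, there would be a sequence as above with $|w^\nu|\nearrow\infty$. A subsequence of $(w^\nu,p^\nu)/|w^\nu|$ would then converge to some $(w,0)\in\partial^\infty L(\bar x,\bar v)$ with $|w|=1$, contrary to hypothesis. So $C_L^\nu$ is compact for large $\nu$, and by Lemma 3.1 so is $C_H^\nu$. Closure and convex hull commute on bounded subsets of $\mathbb R^m$ [10, Thm. 17.2], and the lemma becomes

$$\operatorname{con}C_L^\nu=-\operatorname{con}C_H^\nu\quad\text{for large }\nu.\tag{3.7}$$

Finally, if compact sets $C^\nu\subset\mathbb R^m$ decrease to $C$, possibly empty, then $\bigcap_\nu\operatorname{con}C^\nu=\operatorname{con}C$. To see this, let $B$ be any open ball centered at $0$. By compactness $C^\nu\subset C+B$ for large $\nu$, and then $\operatorname{con}C^\nu\subset\operatorname{con}C+B$. As $\operatorname{con}C$ is closed, the claim follows. Intersecting over $\nu$ in (3.7) and using (3.6) completes the proof. □

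Unlike Lemma 3.1, the last equality can fail without a qualification. For $L(x,v)=|x|^{1/2}+\frac12v^2$ on $\mathbb R\times\mathbb R$ we have $H(x,p)=-|x|^{1/2}+\frac12p^2$, and at the origin $S_L=\mathbb R$ while $S_H=\emptyset$.

*Proof of Theorem 1.1.* Fix $t$ at which $\dot x(t)$ and $\dot p(t)$ exist and the hypotheses hold. Let $O$ be the set of $x\in O(t)$ for which $L(t,x,\cdot)\not\equiv\infty$. It is open by (b).

If $x(t)\notin O$, then $L(t,x(t),\cdot)\equiv\infty$ and $H(t,x(t),\cdot)\equiv-\infty$, so the right sides of (1.2) and (1.3) are both empty. If $x(t)\in O$, apply Theorem 3.2 to $L(t,\cdot,\cdot)$ at $(x(t),\dot x(t),p(t))$. The right sides of (1.2) and (1.3) are $\operatorname{con}S_L$ and $-\operatorname{con}S_H$, so again they agree. When they are nonempty the triple belongs to $M$, which gives (1.6) by (2.2).

For the last assertion, a function that is Lipschitz continuous around a point has uniformly bounded proximal subgradients nearby, and hence no nonzero horizon subgradient at that point. □
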